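# Limits of Noise Robustness for Quantum Nonconvex Optimization of Bounded Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms can find stationary points of a smooth function on $\mathbb R^d$ with exponentially fewer evaluations than classical algorithms, provided the evaluations are accurate enough. We study how accurate they must be in the model of Gong, Zhang, and Li. There the target is bounded, has Lipschitz gradient and Hessian, and is evaluated with a fixed adversarial error of size at most $\nu$. Fix these three bounds and a small enough precision $\epsilon$, and let $d$ grow.

We prove that finding an $\epsilon$-approximate first-order stationary point takes $\Theta(1+\nu d)$ quantum queries for all $\nu\le c/\sqrt d$, against $\Theta(d)$ classical queries. The speedup is therefore exponential up to $\nu\approx1/d$, and then passes through every polynomial rate down to quadratic. For $\nu$ up to a constant, we also prove quantum lower bounds of $\Omega(e^{c\nu^2d})$ for first-order and $\Omega(e^{c\nu d})$ for second-order stationary points.

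Earlier lower bounds in $d$ for this model use functions whose range grows with $d$. We remove this restriction by modifying a Gaussian random field. The modified field and its first three derivatives are bounded everywhere by an absolute constant, yet any given point is nearly stationary only with probability $e^{-\Omega(d)}$. Our matching upper bound concerns first-order points, and it matches in $d$ and $\nu$ but not in $\epsilon$.

## 1 Introduction

Jordan's algorithm [3] estimates all $d$ partial derivatives of a function from a constant number of quantum evaluations. It underlies quantum speedups in convex [4, 5, 6] and nonconvex [1] optimization. Its analyses require very accurate evaluations, so it matters how much error these speedups can withstand.

Jin, Liu, Ge, and Jordan [2] studied a target $F$ that is accessible only through a function $f$ with $\|f-F\|_\infty\le\nu$. They showed that polynomially many classical queries find an approximate local minimum when $\nu=O(\epsilon^{1.5}/d)$. Gong, Zhang, and Li [1] introduced the quantum version. They obtained query complexity polylogarithmic in $d$ for $\nu=\tilde O(\epsilon^6/d^4)$, and $\tilde O(d^{2.5}/\epsilon^{3.5})$ for $\nu=O(\epsilon^{1.5}/d)$. They also gave a quasi-polynomial quantum lower bound at $\nu=\tilde\Theta(\epsilon^{1.5}/d)$ and a classical lower bound of $\Omega(d/\log d)$. They asked for better algorithms and for quantum lower bounds that are sublinear in $d$.

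There is also a mismatch between the known upper and lower bounds. The model assumes $|F|\le B$, and the polylogarithmic bounds of Ref. [1] are linear in $B$. The hard instances of Refs. [1, 2] contain the term $\sum_i\sin^2x_i$, whose range is $d$. Their superpolynomial lower bounds therefore require $\epsilon=O((B^2\rho/d^2)^{1/3})$, where $\rho$ is the Lipschitz constant of the Hessian. They say nothing when $d$ grows and the other parameters stay fixed. Capping these functions does not help, since almost every point then becomes stationary.

Other lower bounds for stationary points constrain the initial gap $F(0)-\inf F$ instead of the range [9, 10, 11], or work in fixed dimension [12]. Recent near-linear quantum lower bounds for convex optimization [13, 14] use inverse-polynomial precision. The closest precedents for our polynomial quantum bound are those of Gilyén, Arunachalam, and Wiebe [7] and Cornelissen [8]. They concern estimating a gradient with a phase oracle, which is weaker than an oracle that writes down a function value.

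### 1.1 Stationary Points with Noisy Oracles

Vector norms are Euclidean and matrix norms are spectral.

**Assumption 1 (Noisy values).** The target $F:\mathbb R^d\to\mathbb R$ satisfies $|F|\le B$, its gradient is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz. The algorithm can evaluate a fixed measurable function $f$ with $\sup|f-F|\le\nu$.

**Assumption 2 (Noisy gradients).** The target is as above. The algorithm can evaluate $\nabla f$, which is $O(\ell)$-Lipschitz and satisfies $\sup\|\nabla f-\nabla F\|\le\tilde\nu$.

We use Assumption 2 only in a lower bound, which therefore also holds for the entrywise error bound of Ref. [1].

A point $x$ is an *$\epsilon$-FOSP* if $\|\nabla F(x)\|\le\epsilon$. It is an *$\epsilon$-SOSP* if in addition $\lambda_{\min}(\nabla^2F(x))\ge-\sqrt{\rho\epsilon}$. An algorithm knows the parameters and must succeed with probability at least $2/3$ on every admissible pair $(F,f)$. We count its worst-case number of queries.

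The quantum oracle is $U_f|x\rangle|y\rangle=|x\rangle|y\oplus f(x)\rangle$. Registers are finite but arbitrarily large, and query points may lie anywhere in $\mathbb R^d$. Our lower bounds allow any oracle of the form

$$\sum_x|x\rangle\langle x|\otimes V_{f(x)},$$

where $(V_a)$ is a family of unitaries indexed by all possible answers. This covers controlled and inverse calls.

The letters $c,C$ denote positive absolute constants that may change from line to line. For suitable absolute constants $d_0$ and $c_0$, we assume throughout that

$$d\ge d_0,\qquad \epsilon\le c_0\min\{\ell^2/\rho,\ (B^2\rho)^{1/3}\}.\tag{1}$$

The condition on $\epsilon$ does not involve $d$. We measure the noise by

$$\Lambda:=\nu d\sqrt{\rho/\epsilon^3}.$$

### 1.2 Contributions

Table 1 summarizes our results for fixed $B,\ell,\rho,\epsilon$ satisfying (1).

| Noise strength | Classical, FOSP | Quantum, FOSP | Quantum, SOSP |
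|---|---|---|---|
| $\nu\le c/d$ | $\Theta(d)$ | $\Theta(1)$ | $\mathrm{poly}(d)$ upper bound [1, 2] |
| $c/d\le\nu\le c/\sqrt d$ | $\Theta(d)$ | $\Theta(\nu d)$ | $\Omega(e^{c\nu d})$ |
| $c/\sqrt d\le\nu\le c$ | $\Omega(d+e^{c\nu^2d})$ | $\Omega(\nu d+e^{c\nu^2d})$ | $\Omega(e^{c\nu d})$ |
| $\nu\ge C$ | Unsolvable | Unsolvable | Unsolvable |

*Table 1. Query complexity under Assumption 1. In this table and in the abstract, constants may depend on the fixed parameters.*

#### 1.2.1 Upper bound

**Small and intermediate noise: gradient estimation with a wide wave packet.** The usual analysis of Jordan's algorithm makes the phase linear up to a small additive error, which forces a very narrow superposition. We only require the *gradient* of the phase to be nearly constant. The superposition can then have radius of order $\sqrt{\epsilon/\rho}$.

**Theorem 1 (Informal).** *Under Assumption 1 and condition (1), if $\Lambda\le c\sqrt d$, then $\tilde O((1+\Lambda)/\epsilon^{1.75})$ quantum queries find an $\epsilon$-FOSP. The hidden factors do not depend on $d$ or $\nu$.*

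Dimension-free complexity thus persists up to noise of order $1/d$. Ref. [1] reaches polylogarithmic complexity at noise $d^{-4}$, for the harder second-order problem. Ref. [6] reaches it at noise $d^{-3}$, for smooth convex functions without a condition on the Hessian.

#### 1.2.2 Lower bounds

**A bounded function with exponentially rare stationary points.** A bounded smooth function has an approximate stationary point within constant distance of every point. A hard instance must nevertheless defeat an algorithm that guesses at random. All our lower bounds use the construction behind the following theorem.

**Theorem 2.** *There is an absolute constant $C_*$ such that, for every $d\ge d_0$ and every probability measure $\pi$ on $\mathbb R^d$, some smooth $F$ satisfies $\|\nabla^kF\|\le C_*$ everywhere for $k=0,1,2,3$, and*
$$\pi\{x:\|\nabla F(x)\|<1/2\}\le e^{-d/4}.$$

We start from a Gaussian field and cut away the places where it is too large or too curved. The cutoff must have dimension-free derivatives. We achieve this by grouping the bad places into isolated clusters at geometrically growing scales. This grouping comes from the theory of fault tolerance [18, 19].

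**Intermediate noise: a sublinear quantum lower bound in $d$.** The dependence on $\Lambda$ in Theorem 1 is optimal.

**Theorem 3 (Informal).** *Under Assumption 1 and condition (1), if $\Lambda\le d$, then finding an $\epsilon$-FOSP requires $\Omega(1+\Lambda)$ quantum queries. This holds even when the noise is only a rounding error.*

For fixed parameters and $a\in[1/2,1]$, a small constant times $d^{-a}$ of noise therefore gives complexity $\Theta(d^{1-a})$. This is a tight sublinear bound of the kind requested in Ref. [1]. The proof combines Zhandry's compressed oracle [20] with Gaussian hypercontractivity. After few queries, the state is close to a polynomial of degree $d/20$ in the field, and such a polynomial cannot concentrate on exponentially rare events.

**Large noise: exponential lower bounds.** Following Refs. [1, 2], we next use the noise to erase the function at typical points.

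**Theorem 4 (Informal).** *Under Assumption 1 and condition (1), if $\Lambda\le d$, then quantum algorithms need $\Omega(e^{c\Lambda})$ queries for an $\epsilon$-SOSP and $\Omega(e^{c\Lambda^2/d})$ queries for an $\epsilon$-FOSP. For $\Lambda\ge Cd$, both problems are unsolvable.*

Even with all parameters fixed, the polylogarithmic bounds of Ref. [1] therefore cannot extend to $\nu=\omega(\log\log d/d)$. Its polynomial bound cannot extend to $\nu=\omega(\log d/d)$.

**No noise: a linear classical lower bound.** Our last bound removes the logarithm, the noise, and the growing range from the classical bound of Ref. [1].

**Theorem 5 (Informal).** *Under Assumption 1 and condition (1), randomized classical algorithms need $\Omega(d)$ evaluations to find an $\epsilon$-FOSP, even when $\nu=0$.*

A bound linear in $d$ was known for gradient-Lipschitz functions with bounded initial gap [11].

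### 1.3 Open Questions

- Can an $\epsilon$-SOSP be found with $\mathrm{polylog}(d)$ quantum queries when $\Lambda=\Theta(1)$? Our estimator controls the Euclidean error of the gradient, and we do not show that it escapes saddle points at this noise level.
- Our upper and lower bounds differ by roughly the iteration count $B\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}$. What is the joint dependence on all parameters for bounded functions?
- Our algorithm relies on $f$ being the same in every call. What is the tradeoff when the noise changes between calls?

### 1.4 Organization

Section 2 proves the upper bound. Section 3 constructs the hard instance, and Section 4 derives the lower bounds. Appendix A collects the known tools that we use.

## 2 Quantum Algorithm with Small and Intermediate Noise

### 2.1 Gradient Estimation with a Wide Wave Packet

The following lemma improves a given gradient estimate by a constant factor. It uses the cosine state from optimal phase estimation [25]. As in Ref. [26], the phase in Jordan's algorithm is itself an expectation.

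**Lemma 1.** *Suppose Assumption 1 holds, $\alpha>0$, and $\nu\le10^{-6}\sqrt{\alpha^3/(\rho d)}$. Given $x$ and $g$ with $\|g-\nabla F(x)\|\le\alpha$, a quantum algorithm with $O(1+\nu d\sqrt{\rho/\alpha^3})$ queries estimates $\nabla F(x)$ within $\alpha/6$ with probability at least $3/4$.*

*Proof.* Put $\delta=10^{-3}$ and $r=\sqrt{\alpha/\rho}$. Replace $F$ by $y\mapsto(F(x+ry)-r\langle g,y\rangle)/(\alpha r)$, and likewise $f$. We may then assume $\alpha=\rho=1$, and must estimate $u=\nabla F(0)$, where $\|u\|\le1$. Increasing $\nu$ if necessary, we have $\delta^2/d\le\nu\le\delta^2/\sqrt d$.

Let $H(y)=(F(y)-F(-y))/2$ and $h(y)=(f(y)-f(-y))/2$. Then

$$|h-H|\le\nu,\qquad\|\nabla H(y)-u\|\le\tfrac12\|y\|^2,\qquad\|\nabla^2H(y)\|\le\|y\|.\tag{2}$$

Choose an even integer $M$, sufficiently large in terms of $d$, and set

$$\kappa=\frac{2\delta}{M\sqrt d},\qquad t=\frac d{\delta^2},\qquad s=\frac\nu\delta,\qquad\mu=\frac{s^2}{\kappa^2}.$$

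Let $z_j=\kappa(P_j-\mu)$, where $P_1,\dots,P_d$ are independent Poisson variables of mean $\mu$. The vector $z$ has mean zero and covariance $s^2I$. Define $\bar h(y)=\mathbb E\,h(y+z)$.

> **Algorithm 1: Wide-packet gradient estimation**
> 1. On the grid $m\in\{-M/2,\dots,M/2-1\}^d$, prepare the state with amplitudes $\psi(m)=\prod_j\sqrt{2/M}\cos(\pi m_j/M)$.
> 2. Use quantum mean estimation to apply the phase $e^{it\bar h(\kappa m)}$.
> 3. Let $S_j$ be the cyclic shift $(S_j\Psi)(m)=\Psi(m+e_j)$. Using the Fourier transform, measure the eigenvalues $e^{i\theta_j}$ of $S_1,\dots,S_d$, with $\theta_j\in(-\pi,\pi]$.
> 4. Return $\theta/(t\kappa)$.

*The gradient of the phase.* Write $D_j\varphi(y)=(\varphi(y+\kappa e_j)-\varphi(y))/\kappa$. By (2),

$$\|DH(y)-u\|\le\tfrac12\|y\|^2+\kappa\sqrt d\,(\|y\|+\kappa).\tag{3}$$

A grid point $y=\kappa m$ has $\|y\|\le\delta$, and $\mathbb E\|z\|^2=s^2d\le\delta^2$. Hence $\|\mathbb E\,DH(y+z)-u\|\le\delta$ for large $M$.

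For the noise $\eta=h-H$, the identity $\mathbb E\,\varphi(P+1)=\mathbb E[P\varphi(P)]/\mu$ gives

$$\mathbb E\,D\eta(y+z)=\mathbb E[z\,\eta(y+z)]/s^2.$$

By Cauchy–Schwarz, the inner product of this vector with any unit vector is at most $\nu/s=\delta$. At every grid point we therefore have

$$\|D\bar h(y)-u\|\le2\delta.\tag{4}$$

*The cost of Step 2.* For large $M$ we have $\mu\ge1$, so $\mathbb E\|z\|^4\le4\delta^4$. By (3) and the Poisson Poincaré inequality (Lemma 10),

$$\operatorname{Var}H(y+z)\le s^2\,\mathbb E\|DH(y+z)\|^2=O(s^2).$$

Thus $h(y+z)$ has standard deviation $O(\nu)$. Since $|h(y)|\le\nu+\|y\|+\|y\|^3/6$, truncating the Poisson variables at a high enough level changes its mean and variance arbitrarily little.

Lemma 7 now estimates $\bar h(y)$ within $\delta/t$, with failure probability $\delta^2$, using $O(1+\nu t)=O(1+\nu d)$ queries. Run it coherently, apply the estimated phase, and uncompute. The result is within $3\delta$ in norm of the state $\Psi(m)=e^{it\bar h(\kappa m)}\psi(m)$ with clean ancillas.

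*The measurement.* The formula for $\psi$ vanishes at $m_j=\pm M/2$, so the cyclic shift creates no boundary term. Thus

$$|(S_j\Psi)(m)-e^{it\kappa u_j}\Psi(m)|\le|(S_j\psi)(m)-\psi(m)|+t\kappa\,\psi(m)\,|D_j\bar h(\kappa m)-u_j|.$$

We have $\|S_j\psi-\psi\|=2\sin(\pi/2M)\le\pi/M$. By (4), the outcome of measuring $\Psi$ satisfies

$$\Big(\mathbb E\sum_j|e^{i\theta_j}-e^{it\kappa u_j}|^2\Big)^{1/2}\le\frac{\pi\sqrt d}M+2\delta t\kappa\le4\delta t\kappa.$$

For large $M$ we have $t\kappa\le\pi/2$. Then $|\theta_j-t\kappa u_j|\le3\pi/2$, which implies $|\theta_j-t\kappa u_j|\le4|e^{i\theta_j}-e^{it\kappa u_j}|$. The root mean square error of the output on $\Psi$ is therefore at most $16\delta$. By Markov's inequality, the actual output has error above $1/6$ with probability at most $(96\delta)^2+3\delta<1/4$. ∎

### 2.2 Accelerated Descent and Performance Guarantee

We use a restarted momentum method in the style of Li and Lin [16] and Marumo and Takeda [17]. We include the proof because we need it to tolerate gradient errors proportional to $\epsilon$. Let $N=B\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}$.

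**Lemma 2.** *For $F$ as in Assumption 1 and under condition (1), $O(N)$ gradient estimates, each with error at most $\epsilon/100$, suffice to find an $\epsilon$-FOSP.*

*Proof.* Set $n=\lceil(\ell/\sqrt{\rho\epsilon})^{1/2}\rceil$ and $V=\epsilon n/(8\ell)$. Then $\frac18\sqrt{\epsilon/\rho}\le nV\le\frac12\sqrt{\epsilon/\rho}$. An epoch starts at a point $x_0$ with $v_0=0$ and iterates

$$v_{k+1}=v_k-\frac{g_k}{2\ell},\qquad x_{k+1}=x_k+v_{k+1},$$

where $g_k$ estimates $\nabla F(x_k)$. At the first $m\le n$ with $\|v_m\|>V$, a new epoch starts from $x_m$. If there is no such $m$, we return $\bar x=\frac1n\sum_{k<n}x_k$.

In the latter case, $\|\frac1n\sum_{k<n}g_k\|=2\ell\|v_n\|/n\le\epsilon/4$. Expanding each $\nabla F(x_k)$ around $\bar x$ gives

$$\|\nabla F(\bar x)\|\le\frac\epsilon4+\frac\epsilon{100}+\frac\rho2(nV)^2<\epsilon.$$

Now consider an epoch that restarts at step $m$. For its first $m-1$ steps we use the trapezoid bound

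$$F(x+v)-F(x)\le\tfrac12\langle\nabla F(x)+\nabla F(x+v),v\rangle+\tfrac\rho{12}\|v\|^3.$$

For its last step we use the Lipschitz bound on the gradient. Summing,

$$F(x_m)-F(x_0)\le\frac12\sum_{k<m}\langle g_k,v_k+v_{k+1}\rangle+\frac12\langle g_{m-1},v_m\rangle+\frac\ell2\|v_m\|^2+\frac{n\epsilon}{100}\|v_m\|+\frac{\rho nV^3}{12}.$$

Since $g_k=2\ell(v_k-v_{k+1})$, the first term equals $-\ell\|v_m\|^2$. The second is nonpositive because $\|v_{m-1}\|<\|v_m\|$. The last two are at most $0.08\,\ell\|v_m\|^2$ and $\ell V^2/24$.

So $F$ decreases by at least $\ell V^2/4\ge\sqrt{\epsilon^3/\rho}/256$. There are therefore $O(B\sqrt{\rho/\epsilon^3})$ epochs, each with at most $n$ estimates. ∎

**Theorem 6 (Formal version of Theorem 1).** *Under Assumption 1 and condition (1), if $\Lambda\le c\sqrt d$, then a quantum algorithm finds an $\epsilon$-FOSP using*
$$O\Big(\frac{B\ell^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\,(1+\Lambda)\log^2\frac{\ell B}{\epsilon^2}\Big)$$
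*queries.*

*Proof.* Put $\mathcal L=\log(\ell B/\epsilon^2)$. Since $\|\nabla F\|\le2\sqrt{\ell B}$, the zero vector estimates any gradient within $2^I\epsilon/50$ for some $I=O(\mathcal L)$.

For $i=I,\dots,0$, run Lemma 1 with $\alpha=2^i\epsilon/50$ a total of $O(\mathcal L)$ times. Keep an output that is within $\alpha/3$ of more than half of the outputs. If a majority of the runs succeed, such an output exists and has error at most $\alpha/2$.

The final error is at most $\epsilon/100$. The noise terms form a geometric series, so one gradient costs $O(\mathcal L(\mathcal L+\Lambda))$ queries. Since $N\le\ell B/\epsilon^2$, a union bound covers all the estimates needed by Lemma 2. We stop the algorithm if it exceeds that number of estimates. ∎

**Remark 1.** In the same noise range, $O(d)$ classical queries can replace Lemma 1, by the standard two-point estimator [27]. In the notation of its proof, take $z$ uniform on the sphere of radius $\delta$ and use $d\,z\,h(z)/\delta^2$. With $H$ in place of $h$, its mean is the average of $\nabla H$ over the ball, which is within $\delta^2$ of $u$. The noise moves the mean by at most $\nu\sqrt d/\delta\le\delta$. Since $H$ is odd, the Poincaré inequality on the sphere bounds the second moment by $O(d)$. Averaging $O(d)$ samples gives the classical upper bound in Table 1.

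## 3 Hard Instance with Dimension-free Range

For a smooth function $g$, write

$$\|g\|_x=\max_{0\le k\le3}\ \sup_{\|u\|=1}|\partial_u^kg(x)|,\qquad\|g\|_*=\sup_x\|g\|_x,\qquad M_g(p)=\sup_{\|x-p\|\le1}\|g\|_x.$$

Derivatives are symmetric tensors, so the supremum over $u$ equals the operator norm $\|\nabla^kg(x)\|$.

### 3.1 Cutting Away Sparse Bad Regions

Fix a maximal subset $\mathcal N\subset\mathbb R^d$ with pairwise distances at least $1$. Every point is within distance $1$ of $\mathcal N$. A ball of radius $R\ge1$ contains at most $(3R)^d$ points of $\mathcal N$. Let $R_j=100^{j+1}$ for $j\ge0$.

**Definition 1.** The *$0$-tree* rooted at $p\in\mathcal N$ is $\{p\}$. A *$(j+1)$-tree* rooted at $p$ is the union of a $j$-tree rooted at $p$ and a $j$-tree rooted at some $p'\in\mathcal N$ with $R_j\le\|p-p'\|\le10R_j$.

A tree is *$K$-bad* for $g$ if $M_g\ge K$ at each of its points. A point $x\in\mathbb R^d$ is *$K$-exposed* for $g$ if, for some $j$, a $K$-bad $j$-tree is rooted within distance $4R_j$ of $x$.

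A $j$-tree lies within distance $\sum_{i<j}10R_i\le R_j/9$ of its root. The two halves of a $(j+1)$-tree are therefore at distance at least $7R_j/9$. In particular, a $j$-tree has exactly $2^j$ points.

**Lemma 3.** *Suppose some point is not $K$-exposed for $g$. Then there is a smooth $F$ with $\|F\|_*\le CK$ that equals $g$ in a neighborhood of every point that is not $K$-exposed.*

*Proof.* Let $A_j$ be the set of roots of $K$-bad $j$-trees. Then $A_{j+1}$ consists of those $p\in A_j$ for which some $p'\in A_j$ satisfies $R_j\le\|p-p'\|\le10R_j$. If $x_0$ is not exposed, then $A_j$ avoids the ball of radius $4R_j$ around $x_0$. Hence $\bigcap_jA_j$ is empty.

Any two points of $A_j\setminus A_{j+1}$ are at distance less than $R_j$ or more than $10R_j$. Choose a maximal subset $Z_j$ of these points with pairwise distances at least $R_j$. Its points are more than $10R_j$ apart, and every point of $A_j\setminus A_{j+1}$ is within $R_j$ of one of them.

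Fix a smooth $\beta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,4]$ and $0$ on $[9,\infty)$. Define

$$\chi_j(x)=1-\sum_{p\in Z_j}\beta\big(\|x-p\|^2/R_j^2\big),\qquad\chi=\prod_{j\ge0}\chi_j,\qquad F=\chi g.$$

The summands in $\chi_j$ have disjoint supports. So $0\le\chi_j\le1$, and $\|\nabla^k\chi_j\|\le(C/R_j)^k$ for $k\le3$.

Also, $\chi_j=1$ on the ball of radius $R_j$ around every point that is not exposed. Applied to $x_0$, this shows that the product is locally finite. It also shows that $F=g$ near every such point.

The Leibniz rule gives $\|\nabla^k\chi\|\le(\sum_jC/R_j)^k\le C$ for $k\le3$. At a point with $\|g\|_x<K$, we conclude that $\|F\|_x\le CK$.

A point with $\|g\|_x\ge K$ is within distance $1$ of a point of $A_0$, which belongs to $A_j\setminus A_{j+1}$ for some $j$. It is then within $R_j+1<2R_j$ of $Z_j$, so $F$ vanishes near it. ∎

### 3.2 The Gaussian Field

Let $\xi=(\xi_\alpha)_{\alpha\in\mathbb N^d}$ be independent standard Gaussians, and define

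$$G(x)=\langle\phi(x),\xi\rangle,\qquad\phi(x)=\frac{e^{-\|x\|^2/2}}{\sqrt d}\Big(\frac{x^\alpha}{\sqrt{\alpha!}}\Big)_{\alpha\in\mathbb N^d}.$$

This field is almost surely smooth. Its covariance is

$$\mathbb E\,G(x)G(y)=\frac1d\,e^{-\|x-y\|^2/2}=\frac1d\,\mathbb E_{\omega\sim N(0,I)}\,e^{i\langle\omega,x-y\rangle}.\tag{5}$$

In particular, $G(x)\sim N(0,1/d)$ and $\nabla G(x)\sim N(0,I/d)$. At a typical point the value is tiny, while the gradient has norm close to $1$.

**Lemma 4.** *There is an absolute constant $K_0$ such that each $x\in\mathbb R^d$ is $K_0$-exposed for $G$ with probability at most $e^{-2d}$.*

*Proof.* Let $k\le3$ and let $u,v$ be unit vectors. By (5) and Hölder's inequality,

$$\mathbb E\big(\partial_u^kG(x)-\partial_v^kG(y)\big)^2=\frac1d\,\mathbb E\big|\langle\omega,u\rangle^ke^{i\langle\omega,x\rangle}-\langle\omega,v\rangle^ke^{i\langle\omega,y\rangle}\big|^2\le\frac Cd\big(\|u-v\|^2+\|x-y\|^2\big).$$

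Compare this process with $\sqrt{C/d}\,(\langle Z,x-p\rangle+\langle Z',u\rangle)$, where $Z,Z'$ are independent standard Gaussian vectors. Lemma 9(a) bounds the expected supremum over $\|x-p\|\le1$ and $\|u\|=1$ by an absolute constant. Any centered Gaussian process satisfies $\mathbb E\sup|X_t|\le\mathbb E|X_{t_0}|+2\,\mathbb E\sup X_t$. Hence $\mathbb E\,M_G(p)\le C_1$.

Differentiating the kernel in (5) gives, for $k,l\le3$,

$$\big|\operatorname{Cov}(\partial_u^kG(x),\partial_v^lG(y))\big|\le\frac Cd(1+\|x-y\|)^6e^{-\|x-y\|^2/2}\le\frac Cd\,e^{-\|x-y\|}.$$

Fix a $j$-tree. The sum of $M_G(p)$ over its points is the supremum of the Gaussian variables $\sum_p\pm\partial_{u_p}^{k_p}G(x_p)$, where $\|x_p-p\|\le1$. Relative to any one point, the others split into groups of sizes $2^i$ for $i<j$, at distance at least $7R_i/9$. Each of these Gaussian variables therefore has variance at most

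$$\frac{C2^j}d\Big(1+\sum_{i\ge0}2^ie^{-R_i/2}\Big)\le\frac{C_22^j}d.$$

By Lemma 9(b), the tree is $K_0$-bad with probability at most $\exp(-2^jd(K_0-C_1)^2/2C_2)$. Choose $K_0$ so that this is at most $e^{-24\cdot2^jd}$.

Let $n_j$ be the largest number of $j$-trees with a common root. Then $n_0=1$ and $n_{j+1}\le(30R_j)^dn_j^2$, so

$$2^{-j}\ln n_j\le d\sum_{i\ge0}2^{-i-1}\ln(30R_i)\le13d.$$

There are at most $(12R_j)^d\le e^{8\cdot2^jd}$ roots within distance $4R_j$ of $x$. A union bound gives probability at most $\sum_je^{-3\cdot2^jd}\le e^{-2d}$. ∎

Call $x$ *regular* for $G$ if it is not $K_0$-exposed and $\|\nabla G(x)\|\ge1/2$. The Chernoff bound for a chi-squared variable gives $\Pr[\|\nabla G(x)\|<1/2]\le(e^{3/4}/4)^{d/2}\le e^{-0.31d}$. Hence

$$\Pr[x\text{ is irregular}]\le e^{-d/4}\qquad\text{for every }x.\tag{6}$$

Let $F_G$ be the function given by Lemma 3 for $g=G$ and $K=K_0+1$, whenever that lemma applies. It applies if there is a regular point, and then $F_G=G$ near every regular point. Fix an absolute constant $C_*\ge1$ that bounds both $\|F_G\|_*$ and $\|F_G^2\|_*$.

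*Proof of Theorem 2.* By (6) and Fubini's theorem, for some realization of $G$ the irregular points have $\pi$-measure at most $e^{-d/4}$. Take $F=F_G$. ∎

**Remark 2.** The exponent is optimal up to a constant factor. If $\|F\|_*\le C_*$, gradient flow from the origin reaches a point with $\|\nabla F\|\le1/4$ within distance $8C_*$. The gradient stays below $1/2$ on a ball of radius $1/(8C_*)$ around that point. Such points therefore fill an $e^{-O(d)}$ fraction of the ball of radius $9C_*$.

### 3.3 Scaling

**Lemma 5.** *Let $r=8C_*\sqrt{\epsilon/\rho}$ and $\sigma=\rho r^3/C_*$, and assume (1) with $c_0\le(8C_*)^{-2}$. If $\|F\|_*\le C_*$, then $\tilde F(x)=\sigma F(x/r)$ is an admissible target. At an $\epsilon$-FOSP $x$ of $\tilde F$, we have $\|\nabla F(x/r)\|\le1/8$. At an $\epsilon$-SOSP, we also have $\lambda_{\min}(\nabla^2F(x/r))\ge-1/8$.*

*Proof.* We have $|\tilde F|\le\rho r^3\le B$, $\|\nabla^2\tilde F\|\le\rho r\le\ell$, and $\|\nabla^3\tilde F\|\le\rho$. Moreover, $\epsilon r/\sigma=1/(64C_*)$ and $\sqrt{\rho\epsilon}\,r^2/\sigma=1/8$. ∎

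From now on we work with unscaled functions. The allowed errors in their values and gradients are

$$\nu_0=\frac\nu\sigma=\frac{\Lambda}{512C_*^2d},\qquad\tilde\nu_0=\frac{r\tilde\nu}\sigma=\frac{\tilde\nu}{64C_*\epsilon}.$$

Applying Theorem 2 to the output distribution shows that an algorithm with no queries fails. Every problem below therefore needs at least one query.

## 4 Classical and Quantum Lower Bounds in $d$

A quantum algorithm has a finite set $X\subset\mathbb R^d$ of possible query points and outputs. We may assume that it is unitary and obtains its output by measuring the query register. Let $\Pi_x$ project onto the value $x$ of that register. We will also run algorithms on oracles that violate the promise, with the same query budget.

### 4.1 Polynomial Lower Bound for Quantum Zeroth-order Methods

Let $b$ be the bump function of Lemma 11, and fix $0<q\le1$. Given $G$, define its *random rounding* $g$ independently at the points of $X$ by

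$$\Pr[g(x)=qn\mid G]=b(G(x)/q-n)^2,\qquad n\in\mathbb Z.$$

Then $|g(x)-G(x)|<q$. The rounding is drawn once and stays fixed during the computation.

**Lemma 6.** *Suppose $qd\ge C$ and $T\le cqd$. Run any quantum algorithm with at most $T$ queries to $g$, and measure its query register. The outcome is irregular for $G$ with probability at most $4(qd)^{-4}$, taken over $G$, $g$, and the measurement.*

*Proof.* Only finitely many values of $G$ affect the run. We can therefore write $G(x)=\langle\phi_x,\xi\rangle$ for $x\in X$, where $\xi$ is now a finite-dimensional standard Gaussian vector and $\|\phi_x\|=1/\sqrt d$.

*Compressing the oracle.* For each $x\in X$, add a register with orthonormal basis $\{|n\rangle:n\in\mathbb Z\}\cup\{|\bot\rangle\}$. Put $|b_\theta\rangle=\sum_nb(\theta-n)|n\rangle$, a unit vector. Averaging over $g$ is equivalent to initializing register $x$ in the state $|b_{G(x)/q}\rangle$ and answering queries with $\sum_x\Pi_x\otimes C_x$. Here $C_x$ applies $V_{qn}$ if register $x$ holds $n$, and does nothing if it holds $\bot$.

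The reflection

$$R(\theta)=I-(|b_\theta\rangle-|\bot\rangle)(\langle b_\theta|-\langle\bot|)$$

exchanges $|b_\theta\rangle$ and $|\bot\rangle$. Change basis by applying $R(G(x)/q)$ to every register $x$. This leaves the reduced state of the algorithm unchanged. The initial state no longer depends on $\xi$, and a query becomes

$$O(\xi)=\sum_x\Pi_x\otimes W_x\big(\langle\phi_x,\xi\rangle/q\big),\qquad W_x(\theta)=R_x(\theta)\,C_x\,R_x(\theta).$$

Let $\Psi(\xi)$ be the final state in this basis.

*Derivatives of the state.* Lemma 11 and the Leibniz rule give $\|W_x^{(j)}\|\le C^jj^{2j}$ for $j\ge1$. Put $\gamma=C/(q\sqrt d)$. For every vector $v$,

$$\sum_{a_1,\dots,a_j}\|\partial_{a_1}\cdots\partial_{a_j}O(\xi)\,v\|^2=\sum_x\Big(\frac{\|\phi_x\|}q\Big)^{2j}\|W_x^{(j)}\Pi_xv\|^2\le(\gamma^jj^{2j})^2\|v\|^2.\tag{7}$$

Write $\|\nabla^k\Psi\|_{\rm HS}^2=\sum_{a_1,\dots,a_k}\|\partial_{a_1}\cdots\partial_{a_k}\Psi\|^2$. The Leibniz rule expands $\nabla^k\Psi$ over all assignments of the $k$ derivatives to the queries. If query $i$ receives $j_i$ derivatives, repeated use of (7) bounds that term by $\gamma^k\prod_{i:j_i\ge1}j_i^{2j_i}$.

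For $1\le j\le k$ we have $j^{2j}\le k^{4(j-1)}$. Assign the derivatives one at a time. Each goes either to one of at most $T$ unused queries, with weight $1$, or to one of at most $k$ used queries, with weight $k^4$. For every $\xi$, it follows that

$$\|\nabla^k\Psi(\xi)\|_{\rm HS}\le\big(\gamma(T+k^5)\big)^k.\tag{8}$$

*The high-degree part.* Split the Hermite expansion as $\Psi=\Psi_{\rm low}+\Psi_{\rm high}$, where $\Psi_{\rm low}$ contains the degrees at most $d/20$. Take $k=\lceil\log_2(qd)\rceil$, which is at most $d/40$ for $d\ge d_0$. For degrees $n>d/20$, we have $n(n-1)\cdots(n-k+1)\ge(d/40)^k$. Lemma 9(c) and (8) give

$$\big(\mathbb E\|\Psi_{\rm high}\|^2\big)^{1/2}\le\Big(\frac{C(T+k^5)}{qd}\Big)^k\le4^{-k}\le(qd)^{-2},$$

provided $qd$ is large enough and $T/(qd)$ is small enough.

*The low-degree part.* Let $E_x$ be the event that $x$ is irregular. By Cauchy–Schwarz, (6), and Lemma 9(d),

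$$\sum_x\mathbb E\big[1_{E_x}\|\Pi_x\Psi_{\rm low}\|^2\big]\le e^{-d/8}\sum_x\big(\mathbb E\|\Pi_x\Psi_{\rm low}\|^4\big)^{1/2}\le e^{-d/8}\,3^{d/20}\,\mathbb E\|\Psi_{\rm low}\|^2\le e^{-d/15}.$$

The probability in the statement is $\sum_x\mathbb E[1_{E_x}\|\Pi_x\Psi\|^2]$. By the triangle inequality, its square root is at most $(qd)^{-2}+e^{-d/30}\le2(qd)^{-2}$. ∎

**Theorem 7 (Formal version of Theorem 3).** *Under Assumption 1 and condition (1), if $\Lambda\le d$, then every quantum algorithm that finds an $\epsilon$-FOSP makes at least $c(1+\Lambda)$ queries. For $\nu>0$, this holds even if every value $f(x)$ is obtained by rounding $F(x)$ up or down to a multiple of $\nu$.*

*Proof.* Take $q=\nu_0\le1$, so that $qd=\Theta(\Lambda)$. If $qd$ is below a large absolute constant, the claim holds because one query is necessary. Otherwise, suppose the algorithm makes $T\le cqd$ queries, and run it on $g$.

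For fixed $G$ and $g$, let $\tau_i$ be the squared amplitude on irregular points just before query $i$. Let $\tau_{T+1}$ be the probability of an irregular output. Applying Lemma 6 to each initial segment of the algorithm gives

$$\mathbb E\Big[2\sum_{i\le T+1}\sqrt{\tau_i}\Big]\le\frac{4(T+1)}{(qd)^2}<\frac12.$$

Fix $G$ and $g$ for which the quantity in brackets is below $1/2$. Some point is regular, so $F=F_G$ exists. Set $f=g$ at the regular points of $X$, and round $F$ down to a multiple of $q$ everywhere else. Then $|f-F|\le q$.

By Lemma 8, the run on $f$ returns an irregular point with probability below $1/4$. Every regular point has $\|\nabla F\|\ge1/2$, so the algorithm fails by Lemma 5. ∎

### 4.2 Exponential Lower Bounds for Zeroth- and First-order Methods

**Theorem 8 (Formal version of Theorem 4).** *Under condition (1), the following hold for quantum algorithms.*

1. *Under Assumption 1 with $\Lambda\le d$, finding an $\epsilon$-FOSP takes $\Omega(e^{c\Lambda^2/d})$ queries.*
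2. *Under Assumption 1 with $\Lambda\le d$, finding an $\epsilon$-SOSP takes $\Omega(e^{c\Lambda})$ queries.*
3. *Under Assumption 2 with $\tilde\nu\le\epsilon$, finding an $\epsilon$-SOSP takes $\Omega(e^{cd\tilde\nu^2/\epsilon^2})$ queries.*
4. *Under Assumption 1 with $\Lambda\ge Cd$, no number of queries suffices to find an $\epsilon$-FOSP.*

*Proof.* For $0<w\le1/(8C_*)$, let $S$ be the set of points that are irregular or have $|G(x)|>w$. Each fixed point lies in $S$ with probability at most

$$e^{-d/4}+2e^{-w^2d/2}\le3e^{-w^2d/2}.$$

Run a $T$-query algorithm on the zero oracle. This run does not depend on $G$. Define $\tau_1,\dots,\tau_{T+1}$ for this run and the set $S$, as in Lemma 8. Then

$$\mathbb E\Big[2\sum_i\sqrt{\tau_i}\Big]\le2\sqrt3\,(T+1)\,e^{-w^2d/4}.$$

If $T+1\le e^{w^2d/4}/7$, we can fix $G$ for which the quantity in brackets is below $1/2$. Then $F=F_G$ exists. On every oracle that vanishes outside $S$, the algorithm returns a point of $S$ with probability below $1/4$.

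Recall that $T\ge1$. To prove $T=\Omega(e^{w^2d/4})$, it now suffices to give an admissible instance whose oracle vanishes outside $S$ and whose solutions all lie in $S$.

For Part 1, take $w=\nu_0$. The target is $F$, and the noisy function is $f=F\cdot1_{|F|>w}$. Outside $S$, we have $f=0$ and $\|\nabla F\|\ge1/2$.

For Parts 2 and 3, the target is $-F^2$. Its Hessian is $-2\nabla F\nabla F^\top-2F\nabla^2F$. Outside $S$, the smallest eigenvalue is at most $-1/2+2wC_*\le-1/4$. So all solutions lie in $S$.

Fix a smooth $\zeta$ with $\zeta(s)=0$ for $|s|\le1$ and $\zeta(s)=s^2$ for $|s|\ge2$, and put $f=-w^2\zeta(F/w)$. Both $f$ and $\nabla f$ vanish outside $S$. The chain rule gives

$$|f+F^2|\le Cw^2,\qquad\|\nabla f+\nabla(F^2)\|\le Cw,\qquad\|\nabla^2f\|\le C.$$

Take $w=c\sqrt{\nu_0}$ for Part 2 and $w=c\tilde\nu_0$ for Part 3. If the noise level is zero, Parts 1–3 only assert that a query is needed.

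For Part 4, $\Lambda\ge Cd$ gives $\nu_0\ge C_*$. Then $f=0$ is admissible for every function in Theorem 2. Apply that theorem to the output distribution of the algorithm on $f=0$. ∎

### 4.3 Linear Lower Bound for Classical Zeroth-order Methods

**Theorem 9 (Formal version of Theorem 5).** *Under Assumption 1 and condition (1), every randomized classical algorithm that finds an $\epsilon$-FOSP makes more than $d/10^4$ queries, even if it receives the exact real values of $F$.*

*Proof.* Suppose the algorithm makes $T\le d/10^4$ queries, without loss of generality at distinct points. Run it on $G$. Let $x_1,\dots,x_T$ be its queries and $x_{T+1}$ its output.

Apply Gram–Schmidt to $\phi(x_1),\dots,\phi(x_T)$ to obtain orthonormal vectors $u_1,\dots,u_T$, and put $a_i=\langle u_i,\xi\rangle$. Each $u_i$ is determined by the random seed and $a_1,\dots,a_{i-1}$. By induction, the $a_i$ are independent standard Gaussians. Also, conditionally on the run, the component of $\xi$ orthogonal to $u_1,\dots,u_T$ is still standard Gaussian.

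Draw fresh standard Gaussians $a_1',\dots,a_T'$, and define

$$G'(x)=G(x)+\sum_i(a_i'-a_i)\langle\phi(x),u_i\rangle.$$

Conditionally on the run, $G'$ has the original law of $G$. By (6), the points $x_1,\dots,x_{T+1}$ are all regular for $G'$, except with probability at most $(T+1)e^{-d/4}\le0.05$.

By (5), $\|\partial_v^k\phi(x)\|^2\le15/d$ for unit $v$ and $k\le3$. Hence $\|G-G'\|_*^2\le15\|a-a'\|^2/d$. Since $\mathbb E\|a-a'\|^2=2T$, Markov's inequality gives $\|G-G'\|_*\le1/4$, except with probability at most $480T/d<0.05$.

When both events hold, none of the $T+1$ points is $(K_0+1)$-exposed for $G$, and $\|\nabla G(x_{T+1})\|\ge1/4$. Fix $G$ for which this conclusion holds for at least a $0.9$ fraction of the seeds. Then $F_G$ exists. For each of these seeds, the run on $F_G$ equals the run on $G$, and its output has $\|\nabla F_G\|\ge1/4$. The algorithm fails by Lemma 5. ∎

## Appendix A: Auxiliary Lemmas

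**Lemma 7 (Quantum mean estimation, Ref. [15]).** *Let a unitary circuit sample a real random variable with finite support and standard deviation $s$. Using $O(n\log(1/p))$ controlled calls to the circuit and its inverse, one can estimate the mean within $s/n$ with failure probability at most $p\le1/3$.*

Ref. [15] proves the case $p=1/3$. The general case follows by taking medians.

**Lemma 8 (Hybrid argument, Ref. [21]).** *Let two oracles $f$ and $g$ agree outside a set $S$. In the run of a $T$-query quantum algorithm on $g$, let $\tau_i$ be the squared amplitude on query points in $S$ just before query $i$. Let $\tau_{T+1}$ be the probability that the output lies in $S$. Then the run on $f$ returns a point of $S$ with probability at most $\big(2\sum_{i\le T+1}\sqrt{\tau_i}\big)^2$.*

**Lemma 9 (Gaussian tools, Refs. [22, 23]).** *Let $X_t$ and $Y_t$ be separable, almost surely bounded, centered Gaussian processes. Let $\xi$ be a finite-dimensional standard Gaussian vector.*

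*(a) (Sudakov–Fernique.) If $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X_t\le\mathbb E\sup Y_t$.*

*(b) (Borell–TIS.) If $\operatorname{Var}X_t\le v$ for all $t$, then $\Pr[\sup X_t\ge\mathbb E\sup X_t+a]\le e^{-a^2/2v}$ for $a>0$.*

*(c) Let $\Psi(\xi)$ be a smooth function with values in a Hilbert space and with bounded derivatives of orders $0,\dots,k$. If $\Psi_n$ is its Hermite component of degree $n$, then*
$$\mathbb E\|\nabla^k\Psi\|_{\rm HS}^2=\sum_nn(n-1)\cdots(n-k+1)\,\mathbb E\|\Psi_n\|^2.$$

*(d) (Hypercontractivity.) A polynomial $P(\xi)$ of degree at most $n$ with values in a Hilbert space satisfies $(\mathbb E\|P\|^4)^{1/2}\le3^n\,\mathbb E\|P\|^2$.*

Parts (c) and (d) follow from their real-valued versions by summing over coordinates, using Minkowski's inequality for (d).

**Lemma 10 (Poisson Poincaré inequality, Ref. [24]).** *Let $P$ have independent Poisson coordinates of mean $\mu$. If $\varphi(P)$ is square integrable, then $\operatorname{Var}\varphi(P)\le\mu\sum_j\mathbb E(\varphi(P+e_j)-\varphi(P))^2$.*

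**Lemma 11 (A standard bump function).** *There is a smooth $b:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{n\in\mathbb Z}b(\theta-n)^2=1$ and $|b^{(j)}|\le C^jj^{2j}$ for all $j\ge1$.*

*Proof.* For $0<\theta<1$, let $A(\theta)=(1+e^{1/\theta-1/(1-\theta)})^{-1}$, and set $A(0)=0$. Define $b(\theta)=\cos(\frac\pi2A(|\theta|))$ for $|\theta|<1$, and $b(\theta)=0$ elsewhere. The sum of squares equals $1$ because $A(1-\theta)=1-A(\theta)$.

For $0<\theta<1$, put $r=\min\{\theta,1-\theta\}$. The function $b$ extends holomorphically to the disc of radius $cr$ around $\theta$, where it differs from a constant by at most $Ce^{-c/r}$. Cauchy's estimate gives

$$|b^{(j)}(\theta)|\le C\,j!\,(cr)^{-j}e^{-c/r}\le C^jj^{2j}.$$

It also shows that all derivatives tend to zero at $0$ and $\pm1$, so $b$ is smooth. ∎
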